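\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\amin}{\alpha_{\mathrm{min}}}
\newcommand{\Proj}{\texttt{Proj}_{\mathcal W}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{reptheorem}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}.}\ \itshape}{\par\medskip}

\begin{document}
\title{Iterative Classroom Teaching by Averaging over a Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Yeo et al.\ that one sequence of $\mathcal O(\min\{d,N\}\log\frac1\epsilon)$ examples teaches a target in $\mathbb R^d$ to $N$ gradient descent learners, both on average and individually. We derive both guarantees, for the same algorithm and at the same rate, from one chain of inequalities: the teacher's direction is at least as good as the average vector of an orthonormal basis. The proof needs no eigenvalue estimate and no recursion for individual students. Our explicit bound for the worst student contains an additive $\log N$ term. We show that this term is necessary for the algorithm, which corrects an estimate in the original proof, and that a fixed syllabus avoids it.
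\end{abstract}

\section{Introduction}

In machine teaching, a teacher who knows a target model selects data so that a given learning rule reaches the target quickly \cite{GK}. This note concerns the basic convergence theorem for a teacher whose examples are shared by many learners.

\paragraph{Individual teaching}
Liu et al.\ \cite{Liu} let the teacher inspect a gradient descent learner before each step. Under suitable conditions on the loss, $\mathcal O(\log\frac1\epsilon)$ examples then give accuracy $\epsilon$. Tutoring $N$ students separately multiplies this count by $N$.

\paragraph{Classroom teaching}
Zhu, Liu and Lopes \cite{Zhu} studied shared training sets for batch learners. Yeo et al.\ \cite{Yeo} treated iterative learners under the squared loss. Their Theorem~1 replaces the factor $N$ by a rank $k\le\min\{d,N\}$. Later work considers other models, such as nonparametric learners with separate targets \cite{Zhang}. We know of no other proof of this theorem.

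The original proof has two stages. The first contracts the average error by comparing the top eigenvalue of a matrix with its trace. The second writes the rank-one matrix of each student as a perturbation of the class matrix, bounds the top eigenvalue of the perturbation, unrolls a recursion driven by the average error, and sums a convolution of two geometric sequences.

\subsection{Overview of our Approach}

We track only the \emph{total} squared error of the class, which bounds the error of every student. An example along a basis vector removes a fraction at least $\amin$ of the squared error in that coordinate. The errors occupy $k$ coordinates, so the average basis vector removes a fraction at least $\amin/k$ of the total. The teacher picks the best direction, and so does no worse.

Comparing a greedy choice with an average is the classical analysis of the Gauss--Southwell rule; see Nutini et al.\ \cite[Section~3]{Nutini} and Griebel and Oswald \cite{GO}. Greedy directions shared by several residuals also occur in vector greedy approximation \cite{LT}. The one-step identity that we rederive appears in \cite{Yeo}, and our averaging step is a coordinate form of the trace bound used there. Thus we make their first stage more elementary, but the main saving is the removal of the whole second stage.

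\paragraph{Contributions}
Theorem~\ref{thm:main} contains both assertions of \cite[Theorem~1]{Yeo}. Its proof uses only Pythagoras' theorem and the fact that projection does not move a student away from the target. Theorems~\ref{thm:lower} and~\ref{thm:fixed} are not used in that proof. They show that the apparent advantage of the second stage, a bound free of $N$, is false for this algorithm and is attained by a different teacher.

\section{The Model}

We use the full-information model of \cite{Yeo}.

\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$. Norms are Euclidean, logarithms are natural, and $\lambda_1(A)$ is the largest eigenvalue of a symmetric matrix $A$.

\paragraph{Parameters}
Examples lie in a closed ball $\mathcal X\subset\mathbb R^d$ and hypotheses in a closed ball $\mathcal W\subset\mathbb R^d$. Both are centered at the origin, with radii $D_{\mathcal X},D_{\mathcal W}>0$. The target is $w^*\in\mathcal W$. Since $\mathcal W$ is convex, the nearest-point map $\Proj$ satisfies
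\begin{equation}\label{eq:proj}
\norm{\Proj(z)-w^*}\le\norm{z-w^*}\qquad\text{for all }z\in\mathbb R^d.
\end{equation}

\paragraph{Classroom}
Student $j\in[N]$ starts at $w_j^0\in\mathcal W$ and has learning rate $\eta_j>0$. The common example $(x^t,y^t)$ causes the update
\[
w_j^{t+1}=\Proj\Big(w_j^t-\eta_j\big(\ip{w_j^t}{x^t}-y^t\big)x^t\Big).
\]

\paragraph{Teacher}
The teacher sees the target, the learning rates and the current states. Labels are truthful: $y^t=\ip{w^*}{x^t}$.

\paragraph{Teaching objective}
Define the errors, their total and their average by
\[
\hat w_j^t:=w_j^t-w^*,\qquad S_t:=\sum_{j=1}^N\norm{\hat w_j^t}^2,\qquad \Delta_t:=S_t/N.
\]
The \emph{average objective} is $\Delta_t\le\epsilon$. The \emph{individual objective} is $\norm{\hat w_j^t}^2\le\epsilon$ for every $j$. We assume $S_0>0$, as otherwise there is nothing to teach.

\section{Classroom Teaching}

\paragraph{Example construction}
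In round $t$, the algorithm CT of \cite{Yeo} takes any magnitude $0<\gamma_t\le D_{\mathcal X}$ such that $\eta_j\gamma_t^2\le2$ for all $j$, and forms
\begin{equation}\label{eq:defs}
\alpha_j^t:=\eta_j\gamma_t^2(2-\eta_j\gamma_t^2)=1-(1-\eta_j\gamma_t^2)^2\in[0,1],
\qquad
W^t:=\frac1N\sum_{j=1}^N\alpha_j^t\,\hat w_j^t(\hat w_j^t)^\top .
\end{equation}
It presents $x^t=\gamma_t\hat x^t$, where $\hat x^t$ is any maximizer of $v^\top W^tv$ over unit vectors $v$.

\paragraph{Teaching protocol}
Rounds continue at least until the objective in question is met.\footnote{The pseudocode in \cite{Yeo} exits once $\Delta_t\le\epsilon$. Its individual guarantee must be read with the rounds continued, for instance with exit tolerance $\epsilon/N$; see Remark~\ref{rem:counter}.} With $t$ ranging over the rounds played, put
\[
k:=\max_t\operatorname{rank}(W^t)\le\min\{d,N\},\qquad
\alpha_j:=\inf_t\alpha_j^t,\qquad \amin:=\min_j\alpha_j,
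\]
\[
\rho:=1-\frac{\amin}{k},\qquad L:=\log\frac1\rho .
\]
We assume $\amin>0$, since the bounds of \cite{Yeo} are otherwise infinite. If $\rho=0$, we read $L^{-1}$ as $0$; one round then suffices. The main result is the following.\footnote{The Appendix contains all three proofs.}

\begin{theorem}\label{thm:main}
Every run of CT satisfies $S_t\le\rho^tS_0$. Hence, at a time $t\ge1$, the average objective holds if $t\ge L^{-1}\log\frac{\Delta_0}{\epsilon}$, and the individual objective holds if $t\ge L^{-1}\log\frac{N\Delta_0}{\epsilon}$.
\end{theorem}

\begin{remark}
For $\epsilon\le1/S_0$, both thresholds are at most $2L^{-1}\log\frac1\epsilon$. Theorem~1 of \cite{Yeo} asserts the bounds
\[
\mathcal O\Big(L^{-1}\log\frac1\epsilon\Big)
\qquad\text{and}\qquad
\mathcal O\Big(\max\Big\{\Big(\log\frac1{1-\alpha_j}\Big)^{-1},\,L^{-1}\Big\}\log\frac1\epsilon\Big)
\]
for the two objectives, so both follow. The maximum always equals $L^{-1}$, because $\alpha_j\ge\amin/k$. Finally, $L\ge\amin/k$ gives the sample complexity $\mathcal O\big(\frac{k}{\amin}\log\frac1\epsilon\big)$.
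\end{remark}

\section{The Role of the Class Size}

The $\mathcal O$-notation above refers to $\epsilon\to0$ for a given classroom. We now ask whether the additive term $L^{-1}\log N$ in the explicit individual bound is a cost of the short proof.

\subsection{A Neglected Student}

The term is inherent in CT, which can serve the majority for many rounds while one student learns nothing.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $M\ge1$ be integers, and let $0<\alpha<1$. There is a classroom of $N=(d-1)M+1$ students with initial errors of norm $1$ on which CT with $\gamma_t=1$ has $k=d$ and $\alpha_j^t=\alpha$. However ties are broken, $\norm{\hat w_N^t}=1$ for all $t\le\tau:=(d-1)\log M\big/\log\frac1{1-\alpha}$.
\end{theorem}

If $\alpha\le\frac34$ and $M\ge d$, then $\log\frac1{1-\alpha}\le2\alpha$ and $N\le M^2$. Therefore
\[
\tau\ \ge\ \frac{k\log N}{8\alpha}\ \ge\ \frac18\,L^{-1}\log N ,
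\]
and the additive term in Theorem~\ref{thm:main} is sharp up to an absolute factor in this range.

\begin{remark}\label{rem:counter}
With $\alpha_{\mathrm{max}}:=\max_{t,j}\alpha_j^t$, the second stage of the proof in \cite{Yeo} arrives at
\[
\norm{\hat w_j^t}^2\le(1-\alpha_j)^t\norm{\hat w_j^0}^2+\frac{\alpha_{\mathrm{max}}}{\alpha_j-\amin/k}\,\rho^t\Delta_0 .
\]
This intermediate estimate is false. Take $d=2$, $M=16$ and $\alpha=\frac34$ in Theorem~\ref{thm:lower}. For $j=N=17$ and $t=\tau=2$, the left side is $1$ and the right side is $\frac1{16}+2\cdot\frac{25}{64}=\frac{27}{32}$.

The faulty step applies $\lambda_1(\delta)\le\operatorname{tr}(\delta)$ to $\delta=W^t-\alpha_j^t\hat w_j^t(\hat w_j^t)^\top$, which need not be positive semidefinite. Here $\delta=\frac{12}{17}\operatorname{diag}(1,-1)$ at $t=0$. The same run has $\Delta_1=\frac5{17}$ and $\Delta_2=\frac2{17}$, so an exit at $\Delta_t\le\frac14$ leaves student $17$ untaught.
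\end{remark}

\subsection{A Fixed Syllabus}

A different teacher does meet the individual objective without the $\log N$ term. It visits the coordinates in a fixed order, in the spirit of the Gauss--Seidel method. Let $V:=\operatorname{span}\{w^*,w_1^0,\dots,w_N^0\}$ and $r:=\dim V\le\min\{d,N+1\}$. Choose an orthonormal basis $b_1,\dots,b_r$ of $V$ such that $w^*$ is a multiple of $b_r$. Fix a magnitude $0<\gamma\le D_{\mathcal X}$ with $\eta_j\gamma^2<2$ for all $j$, so that $\alpha_j=1-(1-\eta_j\gamma^2)^2>0$. The \emph{syllabus} presents $\gamma b_1$ for $m$ rounds, then $\gamma b_2$ for $m$ rounds, and so on up to $\gamma b_r$.

\begin{theorem}\label{thm:fixed}
After the syllabus, $\norm{\hat w_j^{rm}}^2\le2(1-\alpha_j)^m\norm{\hat w_j^0}^2$ for every $j\in[N]$.
\end{theorem}

Since $\norm{\hat w_j^0}\le2D_{\mathcal W}$, for $\epsilon<4D_{\mathcal W}^2$ the individual objective needs at most $r\lceil\amin^{-1}\log(8D_{\mathcal W}^2/\epsilon)\rceil$ examples.

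\section{Conclusion}

Both guarantees of the classroom teaching theorem follow from one contraction of the total squared error, obtained by comparing the teacher with an orthonormal basis. Bounding a student by the total costs an additive $\log N$ term, which CT does incur in the worst case and a fixed syllabus does not.

\appendix
\section{Proofs}

\begin{reptheorem}{thm:main}
Every run of CT satisfies $S_t\le\rho^tS_0$. Hence, at a time $t\ge1$, the average objective holds if $t\ge L^{-1}\log\frac{\Delta_0}{\epsilon}$, and the individual objective holds if $t\ge L^{-1}\log\frac{N\Delta_0}{\epsilon}$.
\end{reptheorem}

\begin{proof}
Fix $t$. For a unit vector $v$, let $F(v)$ be the total squared error after the gradient step on the example $\gamma_tv$, before projection. This step multiplies the $v$-component of $\hat w_j^t$ by $1-\eta_j\gamma_t^2$ and keeps the orthogonal component. By Pythagoras' theorem and Eq.~\eqref{eq:defs},
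\[
F(v)=S_t-\sum_{j=1}^N\alpha_j^t\ip{\hat w_j^t}{v}^2=S_t-N\,v^\top W^tv .
\]
So $\hat x^t$ minimizes $F$. As all $\alpha_j^t$ are positive, the errors $\hat w_j^t$ span a space of dimension $\operatorname{rank}(W^t)\le k$. Choose orthonormal vectors $b_1,\dots,b_k$ whose span contains them, so that $\sum_i\ip{\hat w_j^t}{b_i}^2=\norm{\hat w_j^t}^2$. By Eq.~\eqref{eq:proj}, and because a minimum is at most a mean,
\[
S_{t+1}\ \le\ F(\hat x^t)\ \le\ \frac1k\sum_{i=1}^kF(b_i)\ =\ S_t-\frac1k\sum_{j=1}^N\alpha_j^t\norm{\hat w_j^t}^2\ \le\ \rho\,S_t .
\]
Thus $S_t\le\rho^tS_0$. The two thresholds follow from $\Delta_t\le\rho^t\Delta_0$ and $\norm{\hat w_j^t}^2\le S_t\le\rho^tN\Delta_0$.
\end{proof}

\begin{reptheorem}{thm:lower}
Let $d\ge2$ and $M\ge1$ be integers, and let $0<\alpha<1$. There is a classroom of $N=(d-1)M+1$ students with initial errors of norm $1$ on which CT with $\gamma_t=1$ has $k=d$ and $\alpha_j^t=\alpha$. However ties are broken, $\norm{\hat w_N^t}=1$ for all $t\le\tau:=(d-1)\log M\big/\log\frac1{1-\alpha}$.
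\end{reptheorem}

\begin{proof}
Take $w^*=0$, $D_{\mathcal X}=D_{\mathcal W}=1$ and the common learning rate $\eta=1-\sqrt{1-\alpha}$. (Both the static and the dynamic magnitude rule of \cite{Yeo} then give $\gamma_t=1$.) Let $b_1,\dots,b_d$ be the standard basis. Start $M$ students at each of $b_1,\dots,b_{d-1}$, and student $N$ at $b_d$. Then $\alpha_j^t=\alpha$ and $k=\operatorname{rank}(W^0)=d$. A round with direction $v$ applies $B=I-\eta vv^\top$ to every state. This map does not increase norms, so the projection is inactive.

Suppose that the directions of all rounds before round $t$ lie in $H:=b_d^\perp$. Then student $N$ is still at $b_d$ and the others are in $H$, so
\[
W^t=\frac\alpha N\begin{pmatrix}A_t&0\\0&1\end{pmatrix},
\qquad\text{where } A_t:=\sum_{j<N}w_j^t(w_j^t)^\top\text{ acts on }H .
\]
We have $A_0=MI$. Each earlier round replaced $A$ by $BAB$, where $B$ has determinant $1-\eta$ on $H$. Hence $\det A_t=M^{d-1}(1-\alpha)^t$. If $t<\tau$, this exceeds $1$, so $\lambda_1(A_t)>1$ and every top eigenvector of $W^t$ lies in $H$. By induction, $\hat x^t\in H$ for all $t<\tau$. Therefore $w_N^t=b_d$ for all $t\le\tau$.
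\end{proof}

\begin{reptheorem}{thm:fixed}
After the syllabus, $\norm{\hat w_j^{rm}}^2\le2(1-\alpha_j)^m\norm{\hat w_j^0}^2$ for every $j\in[N]$.
\end{reptheorem}

\begin{proof}
Fix $j$ and put $c:=(1-\alpha_j)^m\norm{\hat w_j^0}^2$. A gradient step along $b_i$ multiplies the square of the $i$-th error coordinate by $1-\alpha_j$ and keeps the other coordinates. With Eq.~\eqref{eq:proj}, this shows that $\norm{\hat w_j^t}$ never increases.

Projection onto $\mathcal W$ multiplies the state by a scalar in $(0,1]$, so the state stays in $V$. For $i<r$ we have $\ip{w^*}{b_i}=0$, so the $i$-th coordinates of the state and of the error coincide, and projection cannot increase their absolute value. Consequently $\sum_{i<r}\ip{\hat w_j^t}{b_i}^2\le c$ for all $t\ge(r-1)m$. In each of the last $m$ rounds, therefore,
\[
\norm{\hat w_j^{t+1}}^2\le\norm{\hat w_j^t}^2-\alpha_j\ip{\hat w_j^t}{b_r}^2\le(1-\alpha_j)\norm{\hat w_j^t}^2+\alpha_jc .
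\]
Iterating gives $\norm{\hat w_j^{rm}}^2\le(1-\alpha_j)^m\norm{\hat w_j^{(r-1)m}}^2+c\le2c$.
\end{proof}

\end{document}
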